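# Unsmoothed Aggregation with Reweighted Coarse Matrices: A Uniformly Convergent V-Cycle of Linear Cost for Symmetric Diagonally Dominant M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that unsmoothed aggregation algebraic multigrid (UA-AMG) does not need W- or K-cycles if its coarse matrices may be reweighted. Let $A$ be any symmetric positive definite M-matrix of order $n$ with nonnegative row sums, and fix $\varepsilon\in(0,1)$. We construct a hierarchy whose V-cycle has convergence factor at most $\varepsilon$, costs $O(\operatorname{nnz}(A))$ operations, and contains only polylogarithmically many smoothing sweeps. The transfers are piecewise constant, the smoother is pointwise, and the coarse matrices have no nonzeros outside the Galerkin pattern. Nothing is assumed about geometry, coefficients, or row lengths. The number of sweeps grows polynomially with the level index, the constants are large, and the setup takes polynomial time. For polynomially bounded weight ratios, a randomized variant has an almost linear setup, at the price of a polylogarithmic factor in the cycle cost. By contrast, with Galerkin coarse matrices, the same smoothers, and a coarsest grid of bounded size, every uniformly convergent stationary cycle needs $\Omega(n^{1/3})$ sweeps on the 3D Poisson problem.

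## 1. Introduction

Discretized diffusion and pressure equations lead to large linear systems

$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$

in which $A$ is often a symmetric positive definite (SPD) M-matrix with nonnegative row sums. Algebraic multigrid (AMG) is a standard solver for them. On a parallel machine, an AMG cycle should converge uniformly, cost $O(\operatorname{nnz}(A))$ operations, and consist of few sequential steps.

Unsmoothed aggregation AMG (UA-AMG) uses piecewise constant transfers, so its coarse matrices suffer no fill-in. However, piecewise constant interpolation inflates the energy of smooth vectors, and in a V-cycle this loss compounds from level to level. One remedy is to smooth the interpolation [2], which creates fill-in. Another is to use W-, K-, or algebraic multilevel iteration (AMLI) cycles [3, 4, 5]. With bounded coarsening ratios, these visit the coarse levels $n^{\Omega(1)}$ times, one visit after another.

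The theory for general M-matrices follows the second route. Fan, Hu, Huang, and Xu [1] build parallel aggregates from a coarse/fine (C/F) splitting. They prove uniform two-grid convergence when row lengths and diagonal dominance ratios are bounded, and they compute with the W-cycle because it outperforms the V-cycle in their tests. Napov and Notay [4] prove a level-independent bound for an AMLI cycle, whose cost depends on the coarsening achieved.

A third remedy is to correct the coarse energy. Blaheta [6] and Braess [7] use a scalar factor, and Livne and Brandt [8] also discuss local factors. For cell-centered differences on structured grids, Bramble, Ewing, Pasciak, and Shen [9] prove uniform bounds for a variable V-cycle with rediscretized coarse matrices. To our knowledge, it was not known whether any such correction yields a uniform V-cycle for general matrices. Outside aggregation, Kyng, Lee, Peng, Sachdeva, and Spielman [10] obtain linear work and polylogarithmic depth after a polynomial-time setup. They use block elimination and sparsified Schur complements, and we borrow their device of summable level errors.

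We observe that a C/F splitting can certify that few error components survive smoothing. When this number is small compared with the number of edges, the entries of an aggregated matrix give enough freedom to reproduce the energy of all those components at once. Pointwise smoothing alone need not reach this situation, but a few preliminary Galerkin levels always do. This leads to three results.

- For every SPD M-matrix with nonnegative row sums and every fixed $\varepsilon\in(0,1)$, there is a reweighted UA-AMG hierarchy with $O(\log n)$ levels and bounded operator complexity. Its V-cycle has convergence factor at most $\varepsilon$ and linear cost, with $O((\ell+1)^{15})$ sweeps on level $\ell$. The setup is deterministic and takes polynomial time (Theorem 4.5).
- For polynomially bounded weight ratios, a variant using F-relaxation has a randomized almost linear setup and nearly linear cycle cost (Theorem 4.6).
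- Without reweighting, stationary cycles with these smoothers and a bounded coarsest grid need $\Omega(n^{1/d})$ sweeps to converge uniformly on the $d$-dimensional Poisson problem, whatever the aggregates (Theorem 5.1).

These results are asymptotic. Our constants are far too large for direct use, and we report no experiments.

Section 2 fixes notation, and Section 3 gives the construction. Section 4 proves convergence, Section 5 treats Galerkin coarsening, and Section 6 concludes.

## 2. Algebraic multigrid basics

### 2.1. Unsmoothed aggregation with reweighting

Let $\Omega=\{1,\dots,n\}$. A *network* is a connected graph on $\Omega\cup\{0\}$ with positive edge weights $w_e$. Parallel edges are allowed, and loops are discarded. Vectors vanish at the ground vertex $0$. For $e=\{u,v\}$, put $b_e^Tx=x_u-x_v$. The matrix of the network and its diagonal $D$ satisfy

$$A=\sum_e w_eb_eb_e^T,\qquad \|x\|_D^2=\sum_e\sum_{u\in e}w_ex_u^2,\qquad A\preceq 2D.$$

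Network matrices are exactly the SPD M-matrices with nonnegative row sums. The off-diagonal entries give the edges within $\Omega$, and the positive row sums give the edges to $0$. This network has at most $\operatorname{nnz}(A)$ edges. Conversely, a network with $m$ edges has $n\le m$ and $\operatorname{nnz}(A)\le3m$.

A *reweighted minor* is a network obtained by contracting edges, deleting edges, and changing weights. The connected components of the contracted edges are the aggregates $G_j$. The interpolation has $P_{uj}=1$ if $u\in G_j$ and $P_{uj}=0$ otherwise. Points merged with $0$ receive zero rows, like the unaggregated points in [4].

The matrix $A_c$ of the minor has nonzeros only where $P^TAP$ does. If only contractions are used, then $A_c=P^TAP$.

### 2.2. Smoothers and the V-cycle

We use damped Jacobi, $M=2D$, or symmetric Gauss–Seidel (SGS), $M=(D+U^T)D^{-1}(D+U)$, where $U$ is the strict upper triangle of $A$. Both satisfy

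$$A\preceq M,\qquad \tfrac14D\preceq M\preceq 3D. \tag{2.1}$$

Indeed, for SGS we have $M=A+U^TD^{-1}U$. Entrywise comparison with the nonnegative matrix $D^{-1/2}(D-A)D^{-1/2}$ gives $\|D^{-1/2}UD^{-1/2}\|\le1$. Also, $\|x\|_D\|x\|_M\ge x^T(D+U)x\ge\frac12\|x\|_D^2$.

The error propagator of $\nu$ sweeps, $S=(I-M^{-1}A)^\nu$, is $A$-self-adjoint. Since $\lambda(1-\lambda)^{2\nu}\le 1/(3\nu)$ on $[0,1]$, it has the smoothing property

$$\|S\|_A\le1,\qquad \|Sz\|_A^2\le\nu^{-1}\|z\|_D^2. \tag{2.2}$$

A *hierarchy* is a sequence $A_0=A,A_1,\dots,A_L$ in which $A_{\ell+1}$ is a reweighted minor of $A_\ell$ with interpolation $P_\ell$. On level $\ell<L$, the V-cycle performs $\nu_\ell$ sweeps, restricts the residual by $P_\ell^T$, calls itself once, interpolates by $P_\ell$, and performs $\nu_\ell$ more sweeps. Level $L$ is solved exactly. The error propagators are $E_L=0$ and

$$E_\ell=S_\ell\big(I-P_\ell(I-E_{\ell+1})A_{\ell+1}^{-1}P_\ell^TA_\ell\big)S_\ell .$$

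The two-grid operator and its convergence factor are

$$E^{\rm TG}_\ell=S_\ell\big(I-P_\ell A_{\ell+1}^{-1}P_\ell^TA_\ell\big)S_\ell,\qquad \eta_\ell=\|E^{\rm TG}_\ell\|_{A_\ell}.$$

## 3. Reweighted aggregation

### 3.1. Aggregation procedure

The hierarchy is built in passes, each of which adds several levels.

> **Algorithm 1.** Input: a network and $\varepsilon\in(0,1)$.
>
> For $j=0,1,\dots$, while the current network has $m\ge2$ edges, let $s=s_j=2^p$ be the least power of two with $s\ge 2^{30}\varepsilon^{-5/2}(j+1)^3$. Put $\Gamma=s^{5/2}$, and use $\nu=s^5$ sweeps on each level coarsened in this pass.
>
> **Stage 1.** Add $p$ Galerkin levels by aggregating inside small clusters.
>
> **Stage 2.** Split the points into C-points and F-points.
>
> **Stage 3.** Add one reweighted level with at most $k=\lceil m/s^{1/5}\rceil$ edges.

In Stages 1 and 2, vertices, edges, and weights refer to the network at the start of the pass.

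#### 3.1.1. Stage 1: Aggregation inside small clusters

For a vertex set $Q$, let $\operatorname{vol}Q$ be the sum of the unweighted degrees of its vertices, with $\operatorname{vol}Q=\infty$ if $0\in Q$. For an edge $e$, let $Q(e)$ be the vertex set of the component containing $e$ in the subgraph of edges of weight at least $w_e/\Gamma$. These sets are nested:

$$w_f\ge w_e\ \text{ and }\ Q(f)\cap Q(e)\ne\emptyset\quad\Longrightarrow\quad Q(f)\subseteq Q(e). \tag{3.1}$$

For $0\le i\le p$, put $K_i=\{e:\operatorname{vol}Q(e)\le2^i\}$, so that $K_0=\emptyset$. Let $A^{(i)}$ be obtained by contracting $K_i$. Then $A^{(i)}$ is a Galerkin coarsening of $A^{(i-1)}$.

We identify the vectors on this level with

$$V_i=\{z: b_e^Tz=0\text{ for all }e\in K_i\}.$$

This identification preserves energy. The diagonal $D$ of $A^{(i)}$ satisfies

$$\|z\|_D^2\le\sum_{f\notin K_i}\sum_{u\in f}w_fz_u^2,\qquad z\in V_i. \tag{3.2}$$

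#### 3.1.2. Stage 2: C/F splitting

Process the edges $f\notin K_p$ in order of nonincreasing weight. Starting from the endpoints of $f$, grow a connected set $B_f$ one vertex at a time, along edges of weight at least $w_f/\Gamma$, until $\operatorname{vol}B_f>s$. This is possible because $\operatorname{vol}Q(f)>s$, and it gives $|B_f|\le s+1$. If $B_f$ avoids $0$ and all previously accepted sets, accept it and mark one of its vertices.

Each $B_f$ is accepted, contains $0$, or meets an accepted $B_{f'}$ with $w_{f'}\ge w_f$. Hence each endpoint $u$ of $f$ is joined to $0$ or to a marked vertex by a simple path $\pi_{f,u}$ with at most $2s$ edges, all of weight at least $w_f/\Gamma$. Fix these paths. Then also mark the nonground endpoints of every edge that lies on more than $4s^2$ of them.

The set $\Omega_C$ consists of the points of $A^{(p)}$ that contain a marked vertex. The remaining points are F-points.

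#### 3.1.3. Stage 3: Aggregation with reweighting

Here $A$ and $S$ denote $A^{(p)}$ and its smoother. Let $A=R^TR$ be the Cholesky factorization, and put $Z=ASR^{-1}$, so that $Z^T=RS$. For a reweighted minor $(P,A_c)$, define

$$Y=Z^TPA_c^{-1}P^TZ,\qquad Y_0=Z^TA^{-1}Z=RS^2R^{-1},\qquad \Delta=Y-Y_0.$$

Then $\Delta=-RE^{\rm TG}R^{-1}$. Thus the spectral norm $\|\Delta\|$ is the two-grid factor.

We use the unbiased edge moves of Li and Schild [11]; see also Bravo-Hermsdorff and Gunderson [12]. For an edge $e$ of the current minor, put

$$\rho=w_eb_e^TA_c^{-1}b_e\in(0,1],\qquad y_e=\sqrt{w_e}\,Z^TPA_c^{-1}b_e.$$

Note that

$$\sum_ey_ey_e^T=Y. \tag{3.3}$$

For $-1/\rho\le\theta\le1/(1-\rho)$, multiply $w_e$ by

$$\frac{1-\theta(1-\rho)}{1+\theta\rho}.$$

By the Sherman–Morrison formula, this changes $Y$ into $Y+\theta y_ey_e^T$. The left endpoint of the interval corresponds to contracting $e$, and the right endpoint to deleting it.

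The two *moves* at $e$ are $\theta=\pm\theta_e$, where $\theta_e=1/\max(\rho,1-\rho)\le2$. At least one of them removes $e$. Deletion occurs only when $\rho\le\frac12$. Since bridges have $\rho=1$, the network stays connected.

Put $\tau=5m/s$, $\xi=15\sqrt{\tau/k}$, and $\alpha=\xi/\tau$. For a minor with $\mu$ edges, define

$$\Phi(\Delta)=\min_{u\ge\xi,\ u>\|\Delta\|}\big\{u-\alpha\log\det(I-\Delta^2/u^2)\big\},$$

$$\Psi=\Phi(\Delta)+\alpha\operatorname{tr}Y+\xi\Big(1-\frac{k}{\max(\mu,k)}\Big).$$

The minimum is attained, because the function tends to infinity at every open end of its domain. Starting from $P=I$ and $A_c=A$, repeatedly apply the move that gives the smallest $\Psi$, until $\mu\le k$.

### 3.2. Algorithmic properties

Stages 1 and 2 explore only sets of bounded volume and take $O(m\log m)+m\,s^{O(1)}$ operations. In Algorithm 1, Stage 2 serves only to justify the value of $\tau$. In the variant of Section 4.3, it also supplies aggregate roots.

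Stage 3 uses dense linear algebra. Its potential is in the tradition of the barrier and regularization methods of [13, 14], and it replaces the matrix concentration argument of [11]. The resulting estimate depends on a trace and contains no logarithm of the dimension. This is what keeps the number of sweeps on the finest levels independent of $n$.

## 4. Multilevel convergence

We begin with a form of the classical multigrid perturbation argument [15]. It does not require Galerkin coarse matrices.

**Lemma 4.1.** *If each $S_\ell$ is $A_\ell$-self-adjoint with norm at most one, then*

$$\|E_0\|_A\le\prod_{\ell<L}(1+\eta_\ell)-1.$$

*Proof.* Let $X=S_\ell P_\ell$. Its adjoint in the energy inner products is $X^*=A_{\ell+1}^{-1}P_\ell^TA_\ell S_\ell$. We have

$$E_\ell=E_\ell^{\rm TG}+XE_{\ell+1}X^*,\qquad XX^*=S_\ell^2-E^{\rm TG}_\ell.$$

Hence $\|X\|^2\le1+\eta_\ell$, and so $1+\|E_\ell\|\le(1+\eta_\ell)(1+\|E_{\ell+1}\|)$. ∎

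It therefore suffices to show that the two-grid factors have a small sum.

### 4.1. Two-grid estimates

**Lemma 4.2.** *Every level coarsened in Stage 1 has $\eta\le16s^{-1/2}$.*

*Proof.* Consider the step from $A^{(i-1)}$ to $A^{(i)}$. Let $a(\cdot,\cdot)$ be the energy inner product.

*Clusters.* Call the maximal members of $\{Q(e):e\in K_i\}$ clusters. By (3.1) they are disjoint, and every edge of $K_i$ lies inside one of them. For a cluster $Q$, let $a_Q$ be the part of $a$ contributed by the edges with both ends in $Q$.

Let $e$ be a lightest edge of $K_i$ inside $Q$, and put $t=w_e$. By (3.1) and maximality, $Q=Q(e)$. Thus $Q$ is connected by edges of weight at least $t/\Gamma$, and the at most $s$ edges leaving $Q$ have weight less than $t/\Gamma$.

*Roots.* Consider the edges $f\notin K_{i-1}$ that have an endpoint in $Q$ and satisfy $w_f\ge t$. For each of them,

$$Q(f)\subseteq Q,\qquad \operatorname{vol}Q(f)>2^{i-1}\ge\tfrac12\operatorname{vol}Q.$$

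These sets intersect pairwise, so by (3.1) they form a chain and share a vertex $r$. If there are no such edges, take any $r\in Q$.

Now let $f\notin K_{i-1}$ be any edge with an endpoint $u\in Q$. Then $u$ is joined to $r$ inside $Q$ by at most $s$ edges of weight at least $w_f/\Gamma$. For $w_f\ge t$ the path runs in $Q(f)$, and for $w_f<t$ it runs in $Q(e)$. If $z_r=0$, the Cauchy–Schwarz inequality gives

$$w_fz_u^2\le s\Gamma\,a_Q(z,z). \tag{4.1}$$

*Local problems.* Let $x\in V_{i-1}$ be $a$-orthogonal to $V_i$. Since $\mathbf 1_Q\in V_i$, we have $a(x,\mathbf 1_Q)=0$. Hence the Neumann problem

$$a_Q(z,v)=a(x,v\mathbf 1_Q)\qquad\text{for all }v\in V_{i-1}$$

has a solution on $Q$ that is constant along $K_{i-1}$ and satisfies $z_r=0$. Define $z\in V_{i-1}$ in this way on every cluster, and by zero elsewhere. For $v\in V_{i-1}$, the vector $v-\sum_Qv\mathbf 1_Q$ lies in $V_i$. Therefore

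$$a(x,v)=\sum_Qa_Q(z,v). \tag{4.2}$$

Put $\zeta^2=\sum_Qa_Q(z,z)$ and $\beta=s^{-1/4}$. Each cluster contains at most $s$ edge endpoints. Thus (2.2), (3.2), and (4.1) yield

$$\|Sz\|_A^2\le s^2\Gamma\zeta^2/\nu=\beta^2\zeta^2. \tag{4.3}$$

*A maximum principle.* Let $\min_Qz\le c<\max_Qz$, and let $v\in V_{i-1}$ be the indicator of $\{u\in Q:z_u>c\}$. Since $Q$ is connected, $a(x,v)=a_Q(z,v)>0$. Hence $v\notin V_i$, which means that $z$ crosses the level $c$ along an edge of $K_i$ inside $Q$.

There are at most $s/2$ such edges, each of weight at least $t$. Using $z_r=0$, we obtain

$$\max_Qz^2\le\Big(\sum_{f\in K_i,\ f\subseteq Q}|b_f^Tz|\Big)^2\le\frac{s}{2t}\,a_Q(z,z).$$

*Conclusion.* The form $a_\partial=a-\sum_Qa_Q$ collects the edges that are not inside a cluster. Apply $(z_u-z_v)^2\le2z_u^2+2z_v^2$ and the bound on the edges leaving each cluster:

$$a_\partial(z,z)\le\sum_Q2s\,\frac t\Gamma\cdot\frac s{2t}\,a_Q(z,z)=\beta^2\zeta^2.$$

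By (4.2), $a(z-x,v)=a_\partial(z,v)$ for $v\in V_{i-1}$. Taking $v=z-x$ gives $\|z-x\|_A\le\beta\zeta$. Together with (4.3) and $\|z\|_A\ge\zeta$, this shows that

$$\|Sx\|_A\le2\beta\zeta,\qquad \|x\|_A\ge(1-\beta)\zeta\ge\zeta/2.$$

Let $\Pi$ be the $a$-orthogonal projection onto $V_i$. Then

$$\eta=\|S(I-\Pi)S\|_A=\|S(I-\Pi)\|_A^2\le16\beta^2.\qquad∎$$

The next lemma shows that, after Stage 1, few error components survive smoothing.

**Lemma 4.3.** *On the level $A^{(p)}$ the following hold.*

1. *$|\Omega_C|\le4m/s$.*
2. *$\|z\|_D^2\le8s^3\Gamma\|z\|_A^2$ whenever $z$ vanishes on $\Omega_C$.*
3. *$\operatorname{tr}S^2\le5m/s$.*

*Proof.* The accepted sets are disjoint, avoid $0$, and have volume greater than $s$. So there are at most $2m/s$ of them. The at most $2m$ paths have total length at most $4sm$. So at most $m/s$ edges lie on more than $4s^2$ paths. This proves the first claim.

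Let $V^F$ be the subspace of $V_p$ that vanishes on $\Omega_C$. For $z\in V^F$, $f\notin K_p$, and $u\in f$,

$$w_fz_u^2\le2s\Gamma\sum_{e\in\pi_{f,u}}w_e(b_e^Tz)^2\le2s\Gamma\|z\|_A^2. \tag{4.4}$$

An edge that lies on more than $4s^2$ paths has $b_e^Tz=0$. Summing the first inequality and using (3.2) proves the second claim.

Let $v_1,v_2,\dots$ be an $A$-orthonormal basis of $V^F$. By (4.4), the functional $z\mapsto\sqrt{w_f}\,z_u$ has squared norm at most $2s\Gamma$ on $V^F$. That is, $\sum_jw_f(v_j)_u^2\le2s\Gamma$. By (3.2),

$$\sum_j\|v_j\|_D^2\le4s\Gamma m.$$

At most $|\Omega_C|$ further vectors complete the basis to an $A$-orthonormal basis of $V_p$. Hence (2.2) gives

$$\operatorname{tr}S^2\le|\Omega_C|+\frac{4s\Gamma m}{\nu}\le\frac{4m}s+\frac{4m}{s^{3/2}}\le\frac{5m}s.\qquad∎$$

**Lemma 4.4.** *Stage 3 stops after $O(m^2)$ moves, and its level has $\eta\le101s^{-2/5}$.*

*Proof.* We have $3\xi\le45\sqrt5\,s^{-2/5}\le101s^{-2/5}\le1$. Also $Y_0\preceq I$, and $\operatorname{tr}Y_0\le\tau$ by Lemma 4.3. So initially $\Psi\le3\xi$.

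Suppose that $\Psi\le3\xi$ and $\mu>k$. We show that some move decreases $\Psi$. Let $u$ attain the minimum in $\Phi$. All terms of $\Psi$ are nonnegative, and $\Phi\ge u\ge\xi$. Therefore

$$\|\Delta\|<u\le3\xi,\qquad 0\preceq Y\preceq2I,\qquad \operatorname{tr}Y\le2\tau.$$

Put

$$H=(uI+\Delta)^{-1}+(uI-\Delta)^{-1}\succeq\tfrac2uI.$$

The derivative in $u$ is nonnegative at the minimizer, which gives $\alpha\operatorname{tr}(H-\frac2uI)\le1$. By (3.3),

$$\sum_ey_e^THy_e=\operatorname{tr}\big(Y(H-\tfrac2uI)\big)+\tfrac2u\operatorname{tr}Y\le\frac2\alpha+\frac{4\tau}\xi=\frac{6\tau}\xi.$$

Choose an edge with $y_e^THy_e\le6\tau/(\xi\mu)$, and put $h_\pm=\theta_e\,y_e^T(uI\pm\Delta)^{-1}y_e\ge0$. Since $\xi^2k=225\tau$,

$$h_++h_-\le h:=\frac{12\tau}{\xi\mu}\le\frac{12\xi}{225}<\frac12 .$$

Both moves at $e$ therefore keep $uI+\Delta$ and $uI-\Delta$ positive definite, so $u$ remains feasible. By the matrix determinant lemma, the moves multiply $\det(I-\Delta^2/u^2)$ by $(1+h_+)(1-h_-)$ and $(1-h_+)(1+h_-)$, respectively.

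Averaged over the two moves, the change in $\Phi$ is thus at most

$$-\frac\alpha2\log\big((1-h_+^2)(1-h_-^2)\big)\le-\frac\alpha2\log(1-h^2)\le\frac23\alpha h^2=\frac{96\tau}{\xi\mu^2}.$$

The average change in $\operatorname{tr}Y$ is zero. The last term of $\Psi$ never increases, and a move that removes $e$ decreases it by at least

$$\xi k\Big(\frac1{\mu-1}-\frac1\mu\Big)\ge\frac{225\tau}{\xi\mu^2}.$$

Since $225/2-96>16$, one of the two moves decreases $\Psi$ by at least $16\tau/(\xi m^2)$.

It follows that $\Psi\le3\xi$ throughout. The number of moves is at most $3\xi^2m^2/(16\tau)\le43m^2/k$. At termination, $\eta=\|\Delta\|\le\Psi\le3\xi$. ∎

It suffices to evaluate $\Psi$ with additive error $4\tau/(\xi m^2)$, since this at most halves the guaranteed decrease. The function minimized in $\Phi$ is convex in $u$, so bisection achieves this accuracy. Stage 3 therefore takes polynomially many arithmetic operations.

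### 4.2. Uniform V-cycle convergence

**Theorem 4.5 (Uniform V-cycle convergence).** *Let $A$ be an SPD M-matrix of order $n\ge2$ with nonnegative row sums, and let $\varepsilon\in(0,1)$. With damped Jacobi or SGS smoothing, the hierarchy of Algorithm 1 has the following properties. Here $c$ is an absolute constant, and $c_\varepsilon$ depends only on $\varepsilon$.*

1. *The V-cycle satisfies $\|E_0\|_A\le\varepsilon$.*
2. *The interpolations are piecewise constant on connected aggregates. Each $A_{\ell+1}$ is an SPD M-matrix with nonnegative row sums, and its pattern is contained in that of $P_\ell^TA_\ell P_\ell$.*
3. *$L\le c\log(n/\varepsilon)$ and $\sum_\ell\operatorname{nnz}(A_\ell)\le c\log(2/\varepsilon)\operatorname{nnz}(A)$. The coarsest level has at most one unknown.*
4. *$\nu_\ell\le c_\varepsilon(\ell+1)^{15}$. One cycle contains at most $c_\varepsilon\log^{16}n$ sweeps and costs at most $c_\varepsilon\operatorname{nnz}(A)$ operations.*

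*The setup is deterministic and takes a number of arithmetic operations polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Since $p\ge30$, we have $p\,s^{-1/10}=p\,2^{-p/10}\le5$. By Lemmas 4.2 and 4.4, the two-grid factors of pass $j$ sum to at most

$$16p\,s_j^{-1/2}+101s_j^{-2/5}\le181s_j^{-2/5}.$$

Hence

$$\sum_\ell\eta_\ell\le\frac{181\,\varepsilon}{4096}\sum_{j\ge0}(j+1)^{-6/5}\le\frac\varepsilon2. \tag{4.5}$$

Lemma 4.1 gives $\|E_0\|_A\le e^{\varepsilon/2}-1\le\varepsilon$. Property 2 holds for all reweighted minors.

Let $m_j$ be the number of edges at the start of pass $j$, so that $m_0\le\operatorname{nnz}(A)\le n^2$. If $m_{j+1}\ge2$, then $m_j/s_j^{1/5}>1$, and so

$$m_{j+1}\le2m_j/s_j^{1/5}\le m_j/s_j^{1/10}\le m_j/8.$$

Thus there is a last pass $J=O(\log n)$, and $\sum_{j<J}\log_2s_j\le10\log_2m_0$. Pass $j$ adds $\log_2s_j+1$ levels, and $\log s_J=O(\log(n/\varepsilon))$. This proves the bound on $L$. The final network has at most one edge.

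Every matrix in pass $j$ has at most $3\cdot8^{-j}m_0$ nonzeros. Therefore

$$\sum_\ell\operatorname{nnz}(A_\ell)=O\Big(m_0\sum_j8^{-j}\log s_j\Big)=O\big(m_0\log(2/\varepsilon)\big).$$

A level $\ell$ coarsened in pass $j$ has $j\le\ell$ and $\nu_\ell=s_j^5=O_\varepsilon((j+1)^{15})$. This bounds the number of sweeps. The cost of a cycle is

$$O\Big(m_0\sum_j8^{-j}s_j^5\log s_j\Big)=O_\varepsilon(m_0).$$

The setup cost follows from Section 3.2 and the remark after Lemma 4.4. ∎

A Jacobi sweep is essentially one sparse matrix–vector product. With this smoother, the cycle therefore has linear work and polylogarithmic parallel depth.

An arbitrary SPD M-matrix is covered after diagonal scaling. Indeed, $V=\operatorname{diag}(A^{-1}\mathbf 1)$ has positive diagonal entries, and $VAV$ has positive row sums.

### 4.3. Almost linear setup

Stage 3 can be accelerated by relaxing only the F-points. We use the following result of Li and Schild [11, Theorem 1.3], with terminal set $\Omega_C\cup\{0\}$.

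Given a network with $m$ edges and $\varepsilon'\in(0,1)$, a randomized algorithm running in time $m^{1+o(1)}$ returns, with high probability, a reweighted minor with $(|\Omega_C|+1)\,\varepsilon'^{-2}(\log m)^{O(1)}$ edges such that

$$|q_c(f)-q(f)|\le\varepsilon'q(f)\qquad\text{for all }f\text{ supported on }\Omega_C. \tag{4.6}$$

Here $q(f)=f^TA^{-1}f$ and $q_c(f)=f^TPA_c^{-1}P^Tf$. By (4.6), distinct C-points lie in distinct aggregates, so they act as roots, as in [1].

**Theorem 4.6 (Almost linear setup).** *Let $A$ be as in Theorem 4.5, and fix $\varepsilon\in(0,1)$. Suppose that the ratio of the largest to the smallest weight in its network is $n^{O(1)}$, and allow Jacobi sweeps restricted to F-points. Then a randomized algorithm running in time $\operatorname{nnz}(A)^{1+o(1)}$ returns, with high probability, a hierarchy with $\|E_0\|_A\le\varepsilon$. It has $O(\log n)$ levels and $(\log n)^{O(1)}$ sweeps per cycle, so a cycle costs $\operatorname{nnz}(A)(\log n)^{O(1)}$ operations.*

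*Proof.* Let $m$ be the original number of edges, which we may assume is large. Put $\varepsilon'=\varepsilon/(24\log_2m)$. In every pass, use the same power of two $s$, of the order of a sufficiently high power of $\log m$, and replace Stage 3 by the algorithm above. Once at most $m^\gamma$ edges remain, finish with Algorithm 1 at accuracy $\varepsilon/2$. Here $\gamma>0$ is a constant small enough that this last part takes time $O(m)$.

By Lemma 4.3(1), each modified pass divides the number of edges by at least $\sqrt s$. So there are at most $\log_2m$ such passes, with $O(\log m)$ levels in total. By Lemma 4.2, their Galerkin levels contribute $O(s^{-1/2}\log m)\le\varepsilon/8$ to $\sum_\ell\eta_\ell$. By (4.5), the final part contributes at most $\varepsilon/4$. In view of Lemma 4.1, it remains to achieve $\eta\le3\varepsilon'$ on each modified level.

*Controlling the weights.* Let $A$ be the matrix on such a level, with weights in $[w_-,w_+]$, and put $\delta=\varepsilon'/(16m^3)$. Let $f$ be supported on $\Omega_C$. We modify the minor twice.

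First, lower all weights above $w_+/\delta$ to that value. This cannot decrease $q_c(f)$. The edge currents generated by $f$ are at most $\|f\|_1$, and $\|f\|_1^2\le2m^2w_+q(f)$. By Thomson's principle, $q_c(f)$ increases by at most

$$m\delta\|f\|_1^2/w_+\le\varepsilon'q(f).$$

Second, raise all weights below $\delta w_-$ to that value. This cannot increase $q_c(f)$. Before the change, the potential $v=A_c^{-1}P^Tf$ attains its largest modulus at the aggregate of some C-point $i$. With $e_i$ the $i$th unit vector,

$$\|v\|_\infty^2\le q_c(e_i)\,q_c(f)\le4(m/w_-)\,q(f).$$

By Dirichlet's principle, $q_c(f)$ decreases by at most $4m\delta w_-\|v\|_\infty^2\le\varepsilon'q(f)$.

Thus (4.6) now holds with $2\varepsilon'$. Each pass multiplies the weight ratio by at most $\delta^{-2}$, so its logarithm stays $O(\log^2m)$. Consequently

$$\|PA_c^{-1}P^TA\|_A\le\|A\|\,\|P\|^2\|A_c^{-1}\|\le\frac{2m^4w_+}{\delta w_-}=e^{O(\log^2m)}.$$

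*F-relaxation.* Let $S$ consist of $\nu$ Jacobi sweeps on the F-points, with damping $\frac12$. It is $A$-self-adjoint with norm at most one. It fixes the space $\{A^{-1}f:\operatorname{supp}f\subseteq\Omega_C\}$, whose $A$-orthogonal complement is $V^F$. Let $\Pi_C$ be the $A$-orthogonal projection onto that space. By Lemma 4.3(2),

$$\|S-\Pi_C\|_A\le\exp\big(-\nu/(16s^3\Gamma)\big).$$

By (4.6) with $2\varepsilon'$,

$$\|\Pi_C(I-PA_c^{-1}P^TA)\Pi_C\|_A\le2\varepsilon'.$$

Hence $\eta\le2\varepsilon'+e^{O(\log^2m)}\|S-\Pi_C\|_A$. This is at most $3\varepsilon'$ for some $\nu=O(s^3\Gamma\log^2m)$. ∎

## 5. Model problem: comparison with Galerkin coarsening

The deterioration of Galerkin UA-AMG through energy inflation is well known [7, 8, 9]. The following elementary bound quantifies it for all aggregations and all stationary cycles at once.

**Theorem 5.1.** *Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,N\}^d$. Take any piecewise constant interpolations and Galerkin coarse matrices. Consider a stationary cycle, such as a V-, W-, or F-cycle, made of the sweeps of Section 2.2 and exact coarse solves. Let $\sigma$ be its number of sweeps, where an exact solve with $q$ unknowns counts as $q$ sweeps. Then its error propagator satisfies*

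$$\|E\|_A^2\ge1-\frac{8d\pi^2\sigma}{N}.$$

*Proof.* Because the coarse matrices are Galerkin, $E$ is a product of factors $I-T_j$ with $T_j=\bar P_jM_j^{-1}\bar P_j^TA$. Here $\bar P_j$ is the composite piecewise constant interpolation, and $M_j\succeq\bar P_j^TA\bar P_j$. Thus $0\preceq T_j\preceq I$ in the energy inner product.

Consider the grid lines in the first coordinate direction. An aggregate $G$ meets at least $|G|/N$ of them, so $\|\mathbf 1_G\|_A^2\ge2|G|/N$. By (2.1), a sweep therefore has $\|\bar P_jM_j^{-1}\bar P_j^T\|\le2N$.

For an exact solve with $q$ unknowns, let $v$ lie in the range of $\bar P_j$. Along a line, the running maximum of $|v|$ starts at zero and increases at most $q$ times. So $\max v^2$ on the line is at most $q$ times the energy on that line. Hence $\|v\|^2\le qN\|v\|_A^2$, that is, $\|\bar P_jM_j^{-1}\bar P_j^T\|\le qN$.

Let $A\phi=\lambda\phi$ with $\|\phi\|_A=1$, where $\lambda\le d\pi^2/N^2$ is the least eigenvalue. The two bounds give

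$$\gamma:=\sum_j\langle T_j\phi,\phi\rangle_A\le2N\lambda\sigma\le2d\pi^2\sigma/N.$$

Put $x_0=\phi$, $x_j=(I-T_j)x_{j-1}$, and $\delta=1-\|E\phi\|_A^2$. Since $2T_j-T_j^2\succeq T_j$, we have $\sum_j\langle T_jx_{j-1},x_{j-1}\rangle_A\le\delta$. By the Cauchy–Schwarz inequality,

$$\frac\delta2\le1-\sqrt{1-\delta}\le1-\langle E\phi,\phi\rangle_A=\sum_j\langle T_jx_{j-1},\phi\rangle_A\le\sqrt{\delta\gamma}.$$

Hence $\delta\le4\gamma$. ∎

On the 3D Poisson problem with a coarsest grid of bounded size, a fixed convergence factor below one thus requires $\Omega(n^{1/3})$ successive sweeps with Galerkin matrices. With reweighted matrices, polylogarithmically many suffice. Theorem 5.1 does not cover Krylov acceleration or overcorrection.

## 6. Conclusions

For every SPD M-matrix with nonnegative row sums, piecewise constant transfers and pointwise smoothing support a uniformly convergent V-cycle of linear cost with polylogarithmically many sweeps. The coarse matrices stay within the Galerkin sparsity pattern, but their values must be allowed to differ from the Galerkin values. Without that freedom, even the Poisson problem forces polynomially many sweeps in a stationary cycle.

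Two questions remain open. One is whether a fixed number of sweeps on each of $O(\log n)$ levels can suffice. The other is whether suitable weights can be computed by an inexpensive local rule with moderate constants.
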